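# On the Dimension of Bayesian Networks with One Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dimension of the unidentifiable space, and hence the effective dimension, of a discrete Bayesian network with one hidden variable. The graph and the position of the hidden node are arbitrary, and the observed variables may have different numbers of states. For a binary hidden variable there is no restriction on these numbers. For a hidden variable with $k$ states we ask that each variable in its Markov blanket have at least $4(k-1)$ states. The answer is an explicit recursion with quadratically many steps. It shows that the graph alone cannot decide identifiability, even for large state spaces, and that giving an observed variable more states can make an identifiable model unidentifiable.

## 1 Introduction

When a node of a Bayesian network is never observed, the likelihood may be constant along ridges in the parameter space. No amount of data removes the influence of the prior along such a ridge. The number of parameters less the dimension of the ridge is the *effective dimension*, which Geiger et al. (1996) proposed as the penalty for Bayesian model selection.

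Settimi and Smith (1998) studied these ridges for the chain $Y_1\to H\to Y_3$. They found dimension $k(k-1)$ when the number $k$ of hidden states is smaller than those of $Y_1$ and $Y_3$, and they stated the value 2 for the $W$ structure with a binary hidden node. They closed by suggesting that geometry might reveal systematically which larger networks have such difficulties.

Later results concern special graphs or give sufficient conditions. Latent class models are secant varieties of Segre varieties, whose dimensions are known in many cases (see e.g. Abo et al. 2009), and Zhang and Kočka (2004) reduced trees to latent class models. Garcia et al. (2005) analysed small networks algebraically. Identifiability conditions that extend the theorem of Kruskal (1977), or use related ideas, were given by Allman et al. (2009), Kuroki and Pearl (2014) and, for sparse graphs, Gordon et al. (2023). Stanghellini and Vantaggi (2013) characterised the undirected models with one binary hidden node whose Jacobian has full rank everywhere. Evans (2018) found the dimension when the hidden state spaces are unrestricted.

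Closest to our problem, Allman et al. (2015) classified the binary networks in which a hidden node is a parent of all of at most four observed nodes, and asked for general graphical rules. For an arbitrary network the standard method is still to evaluate a Jacobian at random points (Geiger et al. 1996, Rusakov and Geiger 2003). The size of this matrix is exponential in the size of the Markov blanket. We know of no earlier formula for all graphs, even for a binary hidden node.

Theorem 1 gives such a formula. Section 3 shows that each child of the hidden node imposes linear constraints on the directions left unidentified by the earlier children. The main difficulty is to rule out accidental dependence among these constraints. Section 4 proves that they are either independent or remove every direction that constraints of their kind can remove. Examples follow in Section 5.

## 2 Geometry of the unidentifiable space

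Let $H$ be the only hidden node of a directed acyclic graph, with $k\ge2$ states. An observed variable $v$ has $r_v\ge2$ states. For a set $B$ of observed variables, let $X_B$ be its set of configurations and $n(B)=\prod_{v\in B}r_v$, with $n(\emptyset)=1$.

The parameter space $\Theta$ consists of all strictly positive conditional probability tables. A property is *generic* if it holds outside a proper algebraic subset. The *unidentifiable space* of $\theta$ is the set of parameters giving the same observed distribution as $\theta$. For generic $\theta$ it is a manifold whose dimension $u$ is the nullity of the Jacobian of the observed distribution. The effective dimension is $\dim\Theta-u$. When $u=0$, generic parameters are determined up to finitely many choices, and we call the model *locally identifiable*.

List the children $y_1,\dots,y_m$ of $H$ in a topological order and put

$$F_0=\mathrm{pa}(H),\qquad F_i=\{y_i\}\cup(\mathrm{pa}(y_i)\setminus\{H\}).$$

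The observed distribution is the product of the tables of the other observed nodes and of the function $G_1+\dots+G_k$, where

$$G_h(x)=\pi_h(x_{F_0})\prod_{i=1}^m f_{i,h}(x_{y_i}\mid x_{F_i\setminus y_i}).\tag{1}$$

Here $\pi_h$ is the probability that $H=h$ given its parents, and $f_{i,h}$ is the table of $y_i$ when $H=h$. The other tables involve only observed variables, so they are identified. Thus $u$ depends only on the state spaces and on the following object.

**Definition 1** A *local network* is a sequence $\mathcal N=(F_0,\dots,F_m)$ of sets of variables, called *families*. For $i\ge1$ the family $F_i$ has a distinguished *child* $y_i$, which belongs to no earlier family. We write $V(\mathcal N)=\bigcup_i F_i$. Two variables are *adjacent* if some family contains both. A set $A\subseteq V(\mathcal N)$ is *dominating* if every other variable is adjacent to a member of $A$. For a child $y$, the local network $\mathcal N-y$ is obtained by deleting the family of $y$ and erasing $y$ from the later families.

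**Example 1** In the chain $Y_1\to H\to Y_3$, suppose first that $Y_3$ is ignored. Then all $(k-1)r_1$ parameters of $p(H\mid Y_1)$ are unidentified. Once $Y_3$ is recorded, each vector $p(H=h\mid Y_1=\cdot)$ must lie in the $k$-dimensional column space of $p(Y_3\mid Y_1)$. This puts $r_1-k$ constraints on each of $k-1$ vectors, and leaves dimension $k(k-1)$. □

The same count can be made for the last child of any network. It is exact unless it falls below a floor, which is supplied by a smaller network.

**Theorem 1** *Suppose that*

$$k=2,\qquad\text{or}\qquad r_v\ge4(k-1)\ \text{ for every } v\in V(\mathcal N).\tag{2}$$

*If $m=0$ then $u(\mathcal N)=(k-1)n(F_0)$. For $m\ge1$ put*

$$y=y_m,\quad \mathcal N'=\mathcal N-y,\quad V'=V(\mathcal N'),\quad A=V'\setminus F_m,\quad S=V'\cap F_m .$$

*If $A=\emptyset$ then*

$$u(\mathcal N)=u(\mathcal N')+(k-1)(r_y-1)\,n(F_m\setminus y).\tag{3}$$

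*If $A\ne\emptyset$ then*

$$u(\mathcal N)=\max\big\{\,u(\mathcal N')-(k-1)(n(A)-k)\,n(S),\ \ b\,\big\},\tag{4}$$

*where $b$ is defined as follows.*

*(i) If $A$ is not dominating in $\mathcal N'$, then $b=u(\mathcal N')$.*

*(ii) If $A$ is dominating in $\mathcal N'$, and either $m=1$ or $F_{m-1}\ne V'$, then $b=0$.*

*In the remaining cases $m\ge2$ and $F_{m-1}=V'$. Put $z=y_{m-1}$ and $\mathcal N''=\mathcal N'-z$.*

*(iii) If $A$ meets $V(\mathcal N'')$, then $b=u(\mathcal N-z)$.*

*(iv) If $A$ does not meet $V(\mathcal N'')$, then $b=u(\mathcal N'')+(k-1)^2\,n(S\setminus z)$.*

Every network reached by the recursion is an initial segment of $\mathcal N$, followed by at most one later family with the skipped children erased. Hence $u$ is found by $O(m^2)$ applications of (3) and (4), in deterministic polynomial time even when the $r_v$ are written in binary.

The theorem also covers several hidden nodes, provided that no two are joined by an edge or share a child. The observed distribution then determines the factor $\sum_hG_h$ of each hidden node separately (Tian and Pearl 2002), so the values of $u$ add.

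## 3 A linear reparametrisation

The lemmas of this section need only $r_v\ge k$, which follows from (2).

Let $\mathcal X$ be the manifold of functions of the form (1), with $\pi_h$ an arbitrary positive function. Summing out the children in reverse order recovers the factors of such a function. The same summation applied to $\sum_hG_h$ gives $\sum_h\pi_h$, so the condition $\sum_h\pi_h=1$ is automatically preserved when $\sum_hG_h$ is fixed. If $T_h$ is the tangent space to $\mathcal X$ at $G_h$, it follows, as in Terracini's lemma, that $u(\mathcal N)$ is the generic dimension of

$$\Phi(\mathcal N)=\Big\{(\delta_1,\dots,\delta_k):\ \delta_h\in T_h,\ \sum_h\delta_h=0\Big\}.$$

We write $\mathbb R^k_0$ for the vectors with zero sum. Thus $\mathbb R^k_0\otimes W$ is the space of $k$-tuples of elements of $W$ with zero sum.

We shall often argue *by symmetry*. Permuting the states of any variable, including $H$, maps $\Theta$ onto itself. Two matrices that are exchanged by such a permutation therefore have the same generic rank, and two scalars that are exchanged vanish generically together. The same holds over any irreducible algebraic family on which these permutations act.

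**Lemma 1** *Consider a semialgebraic property of the factors in (1). Suppose it is unchanged when the $k$ factors attached to a family are multiplied by a common positive function of that family. If it holds for generic positive factors without normalisation, then it holds for generic $\theta$.*

**Proof** Fix a child and a configuration of its observed parents. Its table is a matrix $f$ with $k$ rows, at least $k$ columns, and unit row sums. The map $(f,\eta)\mapsto f\,\mathrm{diag}(\eta)$ is a submersion wherever $f$ has rank $k$. Indeed, for $B$ near $f\,\mathrm{diag}(\eta)$ the system $B\zeta=\mathbf 1$ has a solution near $1/\eta$ that depends smoothly on $B$. The corresponding statement for $\pi$ is immediate. An open set of exceptional parameters would therefore give an open set of exceptional unnormalised factors. □

In particular, for generic $\theta$ the $G_h$ are linearly independent as functions of any one variable of $V(\mathcal N)$, with the others held fixed.

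The next lemma is the infinitesimal form of the change of hidden variable used by Settimi and Smith (1998).

**Lemma 2** *Let $\psi_1,\dots,\psi_k$ be linearly independent vectors, and likewise $\phi_1,\dots,\phi_k$. The tensors $\delta_h=\dot\psi_h\otimes\phi_h+\psi_h\otimes\dot\phi_h$ sum to zero if and only if there is a matrix $g$ with*

$$\dot\psi_h=\sum_l g_{lh}\psi_l,\qquad \dot\phi_h=-\sum_l g_{hl}\phi_l .$$

*In that case, for every $\gamma\in\mathbb R^k$,*

$$\sum_h\gamma_h\delta_h=\sum_{l\ne h}(\gamma_h-\gamma_l)\,g_{lh}\,\psi_l\otimes\phi_h.\tag{5}$$

**Proof** Reduce the equation $\sum_h\delta_h=0$ modulo the span of the $\psi_l$. Independence of the $\phi_h$ shows that each $\dot\psi_h$ lies in this span, which defines $g$. Comparing the coefficients of each $\psi_l$ gives the formula for $\dot\phi_l$. The converse and (5) follow by substitution. □

**Definition 2** Let $U\supseteq V(\mathcal N)$ be a set of variables, partitioned into $A$ and $S$, with $A$ meeting $V(\mathcal N)$. We regard all functions as functions on $X_U$. For $s\in X_S$, the *slice* of a function $G$ at $s$ is $G(\cdot,s)\in\mathbb R^{X_A}$. Put

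$$L_s=\mathrm{span}\{G_1(\cdot,s),\dots,G_k(\cdot,s)\},\qquad L=\bigoplus_sL_s .$$

For $k\le d\le n(A)$, a *generic enlargement of size $d$* is a space $\Lambda=\bigoplus_s\Lambda_s$, where the $\Lambda_s\supseteq L_s$ are independently chosen generic subspaces of dimension $d$. For any space $W$ of functions, let

$$\Phi_W(\mathcal N)=\{\delta\in\Phi(\mathcal N):\ \delta_h\in W\text{ for all }h\}.$$

The space $\Phi_\Lambda$ is the kernel of the natural map

$$\Phi\longrightarrow\mathbb R^k_0\otimes(\mathbb R^{X_U}/\Lambda),\tag{6}$$

whose target has dimension $(k-1)(n(A)-d)n(S)$. We say that the *constraints are independent* if (6) is onto. Note that $\Phi_L$ does not change if the variables outside $V(\mathcal N)$ are dropped from $U$.

**Lemma 3** *In the notation of Theorem 1, formula (3) holds if $A=\emptyset$. If $A\ne\emptyset$, then $u(\mathcal N)=\dim\Phi_L(\mathcal N')$. In any local network, $\Phi_L=\Phi$ whenever the nonempty set $A$ is not dominating.*

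**Proof** Write $G_h=G'_hf_h$, where $f_h$ is the table of $y$. A tangent vector is $\delta_h=\delta'_hf_h+G'_h\dot f_h$, where $\dot f_h$ sums to zero over $y$. Summing over $y$ sends $\delta\in\Phi(\mathcal N)$ to $\delta'\in\Phi(\mathcal N')$. Fix a configuration of $F_m\setminus y$.

If $A=\emptyset$, the $G'_h$ are positive scalars. For any $\delta'\in\Phi(\mathcal N')$, the equation $\sum_h\delta_h=0$ puts $r_y-1$ independent conditions on the $k(r_y-1)$ free entries of $\dot f$. This gives (3).

If $A\ne\emptyset$, Lemma 2 shows that $\delta'_h=\sum_lg_{lh}G'_l$ and that $\delta'$ determines $\dot f$. Conversely, an element $\delta'\in\Phi_L(\mathcal N')$ defines a matrix $g$ on each slice. Its rows sum to zero because $\sum_h\delta'_h=0$. Hence $\dot f_h=-\sum_lg_{hl}f_l$ sums to zero over $y$, and $\delta'$ lifts to $\Phi(\mathcal N)$.

For the last assertion, take $v\notin A$ adjacent to no member of $A$, and fix the variables outside $A\cup\{v\}$. Then $G_h=\psi_h(x_A)\phi_h(x_v)$. By Lemma 2, every slice of $\delta_h$ lies in the span of the $\psi_l$. □

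Generic enlargements arise when a second child is summed out.

**Lemma 4** *Let $m\ge1$ and $U=V(\mathcal N)=F_m$. Write $z=y_m$, and let $\mu$ denote summation over $z$. Then*

$$\Phi(\mathcal N)=\{\delta\in\mathbb R^k_0\otimes\mathbb R^{X_U}:\ \mu\delta\in\Phi(\mathcal N-z)\}.\tag{7}$$

*Suppose also that $A$ meets $V(\mathcal N-z)$, and let $\Lambda$ be a generic enlargement of size $d$. Put $d_1=dr_z$ if $z\in S$, and $d_1=d$ if $z\in A$.*

*If $d_1\ge n(A\setminus z)$, then $\mu\Lambda$ contains all functions on $X_{U\setminus z}$. If $d_1\le n(A\setminus z)$, then $\mu$ is injective on $\Lambda$, and $\mu\Lambda$ is a generic enlargement of size $d_1$ for $\mathcal N-z$ on $U\setminus z$.*

**Proof** Since $F_m=U$, a positive function $G$ lies in $\mathcal X(\mathcal N)$ exactly when $\mu G\in\mathcal X(\mathcal N-z)$. This gives (7).

Write $G_h=G^*_hf_h$, where $G_h^*=\mu G_h$. Each $\Lambda_s$ is spanned by the slices of the $G_h$ and by $d-k$ free vectors.

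If $z\in A$, a slice of $\mu\Lambda$ is spanned by the $G^*_h$ and $d-k$ free vectors. If $z\in S$, it is spanned by the $G^*_h$, the $k(r_z-1)$ vectors $G^*_hf_h(j\mid\cdot)$ with $j<r_z$, and $(d-k)r_z$ free vectors. In both cases there are $d_1-k$ spanning vectors besides the $G_h^*$. Given the parameters of $\mathcal N-z$, they range independently over open sets, and they do so independently on different slices. The assertions follow. □

The following result is proved in Section 4.

**Theorem 2** *Assume (2).*

*(a) For a generic enlargement of size $d$,*

$$\dim\Phi_\Lambda=\max\{u(\mathcal N)-(k-1)(n(A)-d)\,n(S),\ \dim\Phi_L\}.$$

*(b) If $U=V(\mathcal N)\ne F_m$ and $A$ is dominating, then*

$$\dim\Phi_L=\max\{u(\mathcal N)-(k-1)(n(A)-k)\,n(S),\ 0\}.$$

**Proof of Theorem 1** If $m=0$, then $\Phi=\mathbb R^k_0\otimes\mathbb R^{X_{F_0}}$. Formula (3) is in Lemma 3.

Let $A\ne\emptyset$, and let $E$ be the first entry of the maximum in (4). By Lemma 3 and (6),

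$$u(\mathcal N)=\dim\Phi_L(\mathcal N')\ge E.$$

Case (i) follows from the last assertion of Lemma 3. In case (ii), the map (6) for $\mathcal N'$ is onto if $m=1$, and Theorem 2(b) applies to $\mathcal N'$ otherwise.

In the remaining cases, let $\mu$ be summation over $z$ and put $\nu=n(S\setminus z)$. Applying (7) to $\mathcal N'$ gives

$$u(\mathcal N)=(k-1)\dim(L\cap\ker\mu)+\dim\Phi_{\mu L}(\mathcal N'').\tag{8}$$

When $z\in S$, formula (3) for $\mathcal N'$ also gives

$$E=u(\mathcal N'')+(k-1)(kr_z-n(A))\,\nu.\tag{9}$$

*Case (iii).* Let $L''$ be the space of Definition 2 for $\mathcal N''$ on $V'\setminus z$. Lemma 3 applied to $\mathcal N-z$ shows that $b=\dim\Phi_{L''}(\mathcal N'')$. Use Lemma 4 with $d=k$.

- If $z\in A$, then $\mu$ maps $L$ isomorphically onto $L''$, so $u(\mathcal N)=b$.
- If $z\in S$ and $kr_z\ge n(A)$, then $\mu L$ is the whole space. By (8) and (9), $u(\mathcal N)=E\ge u(\mathcal N'')\ge b$.
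- If $z\in S$ and $kr_z<n(A)$, then $\mu$ is injective on $L$, and $\mu L$ is a generic enlargement of size $kr_z$. Theorem 2(a) and (9) give $u(\mathcal N)=\max\{E,b\}$.

*Case (iv).* Every function of $V(\mathcal N'')$ is constant on slices. A slice of $\mu L$ is spanned by the constant vector if $z\in A$. It is spanned by the constant vector and $k(r_z-1)$ free vectors if $z\in S$. In both cases the last term of (8) is $u(\mathcal N'')$. The dimension of $L\cap\ker\mu$ is $(k-1)\nu$ in the first case and $\max\{k-1,\,kr_z-n(A)\}\,\nu$ in the second. This proves (4). □

## 4 Independence of the constraints

Both entries of the maximum in Theorem 2(a) are lower bounds for $\dim\Phi_\Lambda$. We must therefore prove that either the constraints are independent or $\Phi_\Lambda=\Phi_L$. For $k>2$ this does not follow from general position, because the same linear equations are imposed on all the components $\delta_h$.

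For each slice define

$$C_s=\Big\{\gamma\in\mathbb R^k:\ \sum_h\gamma_h\delta_h(\cdot,s)\in L_s\ \text{ for all }\delta\in\Phi_\Lambda\Big\}.$$

This space always contains the constant vectors. The next proof uses a standard observation on spaces of matrices of bounded rank (see Flanders 1962). It is similar in spirit to the study of defective varieties through their contact loci (Chiantini and Ciliberto 2002).

**Lemma 5** *If the constraints of a generic enlargement are not independent, then every $C_s$ contains a nonconstant vector.*

**Proof** Let $\Lambda_s$ be cut out by generic functionals $\xi_{s,i}$, $1\le i\le n(A)-d$, that annihilate $L_s$. Then (6) is the map

$$R_\xi:\Phi\to\bigoplus_{s,i}\mathbb R^k_0,\qquad \delta\mapsto\big(\xi_{s,i}(\delta_h(\cdot,s))\big)_{s,i,h}.$$

It depends linearly on $\xi$, and its rank is maximal at our generic $\xi$. For any other collection $\dot\xi$ annihilating the $L_s$, we have

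$$R_{\dot\xi}(\ker R_\xi)\subseteq\mathrm{im}\,R_\xi ,$$

since otherwise $R_\xi+\varepsilon R_{\dot\xi}$ would have larger rank for small $\varepsilon\neq0$.

As $R_\xi$ is not onto, its image is annihilated by a collection of vectors $\gamma^{s,i}\in\mathbb R^k$, not all constant. Choose $(s,i)$ with $\gamma=\gamma^{s,i}$ nonconstant, and let $\dot\xi$ be zero except in position $(s,i)$. For $\delta\in\Phi_\Lambda=\ker R_\xi$ we obtain

$$\dot\xi_{s,i}\Big(\sum_h\gamma_h\delta_h(\cdot,s)\Big)=0 .$$

This holds for every functional annihilating $L_s$, so $\gamma\in C_s$. By symmetry all the $C_s$ have the same dimension. □

The vector $\gamma$ depends on all the parameters in an unknown way, so it cannot be treated as generic. The next lemma rests on a dimension count that allows for every choice of $\gamma$ at once.

**Lemma 6** *Suppose that $r_v\ge4(k-1)$ for all $v$, that $U=V(\mathcal N)\ne F_m$, and that $A$ is dominating. If every $C_s$ contains a nonconstant vector, then $\Phi_\Lambda=0$.*

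**Proof** Suppose that $\Phi_\Lambda\ne0$. Choose $\delta$ generic in $\Phi_\Lambda$ and $\gamma(s)$ generic in $C_s$, and write

$$\sum_h\gamma_h(s)\delta_h(\cdot,s)=\sum_h\kappa_h(s)G_h(\cdot,s).\tag{10}$$

The choices $(\theta,\Lambda,\delta,\gamma)$ form a vector bundle over a Zariski open set of pairs $(\theta,\Lambda)$. This family is irreducible, so we may argue by symmetry. Since some two entries of $\gamma(s)$ differ, all its entries are distinct. Since some value $\delta_h(x)$ is nonzero, all are nonzero.

The child $y_m$ belongs only to $F_m\ne U$, so not all pairs of variables are adjacent. We claim that one of the two cases below occurs. Otherwise the members of $A$ are pairwise adjacent, and so are the neighbours of each member. As $A$ is dominating, a fixed $a\in A$ is then adjacent to every other variable. Hence all pairs are adjacent, a contradiction.

*Case I: $A$ contains two nonadjacent variables $w,w'$.*

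Fix all other variables. Then $G_h=\psi_h(x_w)\phi_h(x_{w'})$, and we remain within one slice. By (5) and (10),

$$\sum_{l\ne h}(\gamma_h-\gamma_l)g_{lh}\,\psi_l\otimes\phi_h=\sum_h\kappa_h\,\psi_h\otimes\phi_h .$$

The tensors $\psi_l\otimes\phi_h$ are independent, so $g$ is diagonal. Thus $\delta$ vanishes at these configurations, a contradiction.

*Case II: some $a\in A$ has two nonadjacent neighbours $w,w'$.*

Fix all other variables, and denote the values of $w,w',a$ by $i,j,t$. Then $G_h=(\psi_{it})_h(\phi_{jt})_h$ for vectors $\psi_{it},\phi_{jt}\in\mathbb R^k$. Lemma 2 gives a matrix $g_t$ for each $t$. Since $a\in A$, the slice containing $(i,j,t)$ does not depend on $t$. Write $\gamma_{ij},\kappa_{ij}$ for its vectors in (10), and put

$$M_{ijt}=g_t\,\mathrm{diag}(\gamma_{ij})-\mathrm{diag}(\gamma_{ij})\,g_t-\mathrm{diag}(\kappa_{ij}).\tag{11}$$

Equations (5) and (10) say that

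$$\psi_{it}^{\mathsf T}M_{ijt}\,\phi_{jt}=0\qquad\text{for all }i,j,t.\tag{12}$$

The matrices $M_{ijt}$ are nonzero, and by symmetry they have a common rank $p\ge1$. For fixed $i,t$, the dimension of the span of $\{M_{ijt}\phi_{jt}:j\in J\}$ depends only on $|J|$, again by symmetry. Let $q$ be the smaller of $p$ and the dimension obtained when $J$ contains all the states. Then the following holds.

> (R) The vector $\gamma_{11}$ has distinct entries, and every $M_{ijt}$ has rank $p$. For all $i,t$, the vectors $M_{ijt}\phi_{jt}$ with $j\le q$ are independent. If $q<p$, their span contains $M_{ijt}\phi_{jt}$ for every $j$.

Restrict each of $i,j,t$ to its first $4(k-1)$ values. Lemma 7 in Appendix A1 shows that (11), (12) and (R) have no solution for generic arrays $\psi,\phi$.

For generic unnormalised factors the arrays are generic, because $a$ shares a family with $w$ and a family with $w'$. The existence of a solution is unaffected when the vectors $\psi_{it},\phi_{jt}$ are multiplied by positive scalars. By Lemma 1 there is no solution for generic $\theta$, a contradiction. □

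**Proof of Theorem 2** *(a)* Suppose that the constraints are not independent. We show that $\Phi_\Lambda=\Phi_L$.

If $k=2$, then $\sum_h\gamma_h\delta_h=(\gamma_1-\gamma_2)\delta_1$, and Lemma 5 gives the conclusion at once. Assume now that $r_v\ge4(k-1)$, write $V=V(\mathcal N)$, and use induction on $m$.

We first reduce to $U=V$. Restrict the functionals defining $\Lambda$ to functions that depend only on $V$. Each slice indexed by $S\cap V$ receives

$$e=(n(A)-d)\,n(S\setminus V)$$

generic functionals on $\mathbb R^{X_{A\cap V}}$ that annihilate the slices of the $G_h$. If $e\ge n(A\cap V)-k$, they force $\Phi_\Lambda=\Phi_L$. Otherwise they define a generic enlargement on $V$, with the same number of constraints and the same solutions in $\Phi$. So let $U=V$.

If $m=0$, the constraints are always independent. If $F_m\ne V$, the conclusion follows from Lemma 3 when $A$ is not dominating, and from Lemmas 5 and 6 when it is. There remains the case $m\ge1$, $F_m=V$. We use the notation of Lemma 4. By (7), $\Phi$ contains $\mathbb R^k_0\otimes\ker\mu$.

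Suppose that $A$ meets $V(\mathcal N-z)$. The map $\mu$ identifies $\mathbb R^{X_V}/(\Lambda+\ker\mu)$ with $\mathbb R^{X_{V\setminus z}}/\mu\Lambda$. Hence (6) is onto for $(\mathcal N,\Lambda)$ exactly when it is onto for $(\mathcal N-z,\mu\Lambda)$. In particular $\mu\Lambda$ is not the whole space. By Lemma 4 it is a generic enlargement, and $\mu$ is injective on $\Lambda$. For $\delta\in\Phi_\Lambda$, the induction hypothesis gives

$$\mu\delta_h=\sum_lg_{lh}(x_{S\setminus z})\,G^*_l=\mu\Big(\sum_lg_{lh}(x_{S\setminus z})\,G_l\Big).$$

Injectivity shows that $\delta_h\in L$.

Suppose finally that $A$ does not meet $V(\mathcal N-z)$. For $\delta\in\Phi$, the ratio $\mu\delta_h/G_1^*$ depends only on $x_{S\setminus z}$. The functions $(\mu\delta_h/G^*_1)\,G_1$ therefore form an element of $\Phi_L$ with the same image under $\mu$ as $\delta$. It follows that

$$\Phi_\Lambda=\Phi_L+\mathbb R^k_0\otimes(\Lambda\cap\ker\mu).$$

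Take $f\in\Lambda\cap\ker\mu$ and a slice $s$. Lemma 5 provides a nonconstant $\gamma\in C_s$. Choose $\zeta\in\mathbb R^k_0$ with $\gamma\cdot\zeta\ne0$. Since $\zeta\otimes f\in\Phi_\Lambda$, we have $f(\cdot,s)\in L_s$. Thus $\Phi_\Lambda=\Phi_L$.

*(b)* If $r_v\ge4(k-1)$, apply Lemma 6 with $\Lambda=L$, for which $C_s=\mathbb R^k$. It gives $\Phi_L=0$. The first entry of the maximum is a lower bound for $\dim\Phi_L$, so the formula holds. The case $k=2$ with arbitrary state spaces is proved in Appendix A2. □

## 5 Some examples

We assume (2) throughout this section.

### 5.1 The $W$ structure

For $a\to z\leftarrow H\to y\leftarrow a'$, the families are $\emptyset$, $\{a,z\}$ and $\{a',y\}$. Case (iv) applies, with $b=(k-1)+(k-1)^2$. The other entry in (4) is $(k-1)(k+1-r_a)$, which is smaller. Hence $u=k(k-1)$. For $k=2$ this is the value stated by Settimi and Smith (1998).

### 5.2 A model that loses identifiability when states are added

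Let $H$ be a root and a parent of $a,a',z,y$, and let the other edges be

$$a\to z\leftarrow a',\qquad z\to y .$$

Here $A=\{a,a'\}$, $S=\{z\}$, and case (iii) applies. The networks $\mathcal N''$ and $\mathcal N-z$ are latent class models with two and three observed variables. For these the recursion gives $k(k-1)$ and $0$ respectively. By (9),

$$u=(k-1)\max\{k(r_z+1)-r_ar_{a'},\ 0\}.$$

The model is locally identifiable exactly when $r_ar_{a'}\ge k(r_z+1)$. Both outcomes occur with all state spaces arbitrarily large, so no criterion based on the graph alone can decide between them.

For instance, take $k=2$ and all observed variables ternary. Then $u=0$. Giving $z$ a fourth state creates a one-dimensional ridge, although the new model has only 79 parameters for a table with 107 degrees of freedom.

### 5.3 Models with three maximal families

**Corollary 1** *If $r_v\ge4(k-1)$ for all $v$, and at least three families are maximal under inclusion, then the model is locally identifiable.*

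**Proof** The family $F_m$ is maximal. Two other maximal families meet $A$ and remain maximal in $\mathcal N'$, so $F_{m-1}\ne V'$. If $A$ is dominating, Lemmas 3 and 6 give $u(\mathcal N)=0$. Otherwise some maximal family of $\mathcal N'$ misses $A$. Then $\mathcal N'$ also has three maximal families, and $u(\mathcal N)=u(\mathcal N')=0$ by induction. □

Some condition on the state spaces is needed here. Let $H$ be a binary root and a parent of $a,w,z,y$, with further edges $a\to w\to y$ and $a\to z\to y$. There are three maximal families. If $w$ and $z$ are binary, Theorem 1 gives $u=\max\{8-2r_a,0\}$, which is positive for $r_a\le3$.

## 6 Conclusions

For a network with one binary hidden node, the dimension of the flat ridges of the likelihood can now be calculated from the graph and the numbers of states, without exception. The same recursion holds for $k$ hidden states when the variables in the Markov blanket have at least $4(k-1)$ states. It tells us, before any data are analysed, how many directions the prior alone will govern. It also supplies the dimension required by the criterion of Geiger et al. (1996).

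For $k\ge3$ and $r_v\ge k$, the arguments of Section 3 show that the recursion always gives a lower bound for $u$. We have not proved equality when some $r_v$ is below $4(k-1)$. For $r_v<k$ the formula can fail: it always gives a multiple of $k-1$, whereas the model with three latent classes and four binary variables has $u=1$ (Goodman 1974). Our results concern generic parameters, and they do not count the isolated solutions that remain when $u=0$.

## Appendix

### A1 A dimension count

**Lemma 7** *Let $k\ge2$ and $r=4(k-1)$, and let $i,j,t$ range over $1,\dots,r$. For generic vectors $\psi_{it},\phi_{jt}\in\mathbb R^k$, there are no $g_t,\gamma_{ij},\kappa_{ij}$ and integers $1\le p\le k$, $0\le q\le p$ that satisfy (11), (12) and (R).*

**Proof** Fix $p$ and $q$. We bound the dimension of the semialgebraic set of arrays $(\psi,\phi)\in\mathbb R^{2kr^2}$ that admit a solution.

Let $\mathcal P$ consist of the pairs $(i,j)$ with $j\le q$ and, if $q<p$, also of all pairs $(1,j)$. Then $(1,1)\in\mathcal P$ and $|\mathcal P|\le rp$. We use only the conditions indexed by $\mathcal P$, and make the choices in the following order.

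1. Choose $(\gamma_{ij},\kappa_{ij})$ for $(i,j)\in\mathcal P$. Adding a constant to $\gamma_{ij}$, or rescaling the pair, does not affect the conditions. This step requires at most $(2k-2)rp$ parameters.

2. For each $t$, choose $M_{11t}$. It has rank $p$ and a prescribed diagonal. Write it as $XY^{\mathsf T}$, where $X,Y$ are $k\times p$ matrices of rank $p$. The diagonal imposes $k$ nonconstant equations in disjoint sets of variables, and $GL_p$ acts freely on the factorisations. So at most $2kp-k-p^2$ parameters are required for each $t$. Since $\gamma_{11}$ has distinct entries, these choices determine the off-diagonal part of $g_t$. They therefore determine every $M_{ijt}$ with $(i,j)\in\mathcal P$.

3. Choose the vectors $\phi_{jt}$, beginning with $j\le q$. If $q<p$, then for $j>q$ the vector $M_{1jt}\phi_{jt}$ must lie in a space of dimension $q$ that is already determined. This puts at least $p-q$ independent linear conditions on $\phi_{jt}$.

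4. Choose the vectors $\psi_{it}$. By (12) and (R), each satisfies $q$ independent linear conditions.

Steps 3 and 4 impose at least

$$r\,[(r-q)(p-q)+rq]=r\,[rp-q(p-q)]$$

conditions. The codimension of the set is therefore at least

$$r\,\big[rp-q(p-q)-(2k-2)p-(2kp-k-p^2)\big]=r\,\big[p^2-2p-q(p-q)+k\big].$$

Since $q(p-q)\le p^2/4$, the last bracket is at least $\tfrac34p^2-2p+k\ge k-\tfrac43>0$. There are finitely many pairs $(p,q)$, so the lemma follows. □

### A2 Proof of Theorem 2(b) for a binary hidden variable

Put $z=y_m$, $P=F_m\setminus z$ and $D=V(\mathcal N)\setminus F_m\ne\emptyset$. Write

$$G_h=\psi_h(x_D,x_P)\,\phi_h(x_z\mid x_P),\qquad \rho=\psi_2/\psi_1,\qquad \tau=\phi_2/\phi_1 .$$

The ratios of two probability vectors fill a set with nonempty interior. Hence $\tau$ is a generic function of $F_m$, and $\rho$ is a generic product of functions of the earlier families.

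By Lemma 2, an element $\delta\in\Phi$ satisfies $\delta_1/G_1=\alpha\tau+\beta\rho$ for unique functions $\alpha,\beta$ of $x_P$. By the proof of Lemma 3, the pairs $(\alpha,\beta)$ that occur form a space $\Psi$ of dimension $u(\mathcal N)$, which does not depend on the table of $z$. The element $\delta$ lies in $\Phi_L$ exactly when

$$\alpha\tau+\beta\rho=\kappa+\kappa'\tau\rho\tag{13}$$

for some functions $\kappa,\kappa'$ of $x_S$. Whenever (13) forces $\alpha=\beta=0$, the required formula follows from the lower bound given by (6).

*Case I: $A\not\subseteq P$.*

Suppose that $z\in A$. As functions of $z$, the vectors $1$ and $\tau$ are independent, so $\beta\rho=\kappa$ and $\alpha=\kappa'\rho$. If some $w\in D$ lies in $A$, then $\rho$ varies with $w$ while the other terms do not, and $\alpha=\beta=0$. Otherwise take $w\in D$ and an adjacent $a\in A$, which must lie in $P$. With the other variables fixed, a nonzero $\alpha$ or $\beta$ would make $\rho$ a product of a function of $a$ and a function of $w$. This is false for generic $\rho$.

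Suppose instead that $z\notin A$, so that some $w\in D$ lies in $A$. Varying $w$ gives $\alpha\tau=\kappa$ and $\beta=\kappa'\tau$. The variable $z$ is adjacent to some $a\in A\cap P$, and $\tau$ does not factorise in $(a,z)$. Again $\alpha=\beta=0$.

*Case II: $A\subseteq P$.*

Fix $x_{P\setminus A}$, and regard $\alpha,\beta$ as vectors in $\mathbb R^{X_A}$. There is one vector $\tau$ for each state of $z$, and one vector $\rho$ for each configuration of $D$. For each such pair, (13) says that

$$\alpha\tau+\beta\rho\in\mathrm{span}(1,\tau\rho),\tag{14}$$

with products taken entrywise. Written as the vanishing of $3\times3$ minors, these are linear equations in $(\alpha,\beta)$ with polynomial coefficients. Their generic rank is at least their rank at any special choice of the factors.

If $n(A)=2$, there are no equations, and the formula holds.

If $n(A)\ge4$, take $w\in D$ and an adjacent $a\in A$. Choose four points of $X_A$, arranged in two pairs and including any prescribed point. If $|A|\ge2$, choose them so that $a$ is constant on each pair and differs between the pairs. By varying $w$ and $z$ we may specialise to

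$$\rho=(1,1,1,1),\ (2,2,3,3),\qquad \tau=(1,1,2,2),\ (1,2,1,2).$$

The two conditions involving the first $\tau$ make $\alpha$ and $\beta$ constant on each pair. The second $\tau$ with the first $\rho$ then makes them constant on all four points. With the second $\rho$ it makes $\alpha/\rho$ and $\beta\rho$ constant as well. Hence $\alpha=\beta=0$.

Now let $n(A)=3$, so that $A=\{a\}$ and every variable of $D$ is adjacent to $a$. If $n(D)\ge3$, three of the vectors $\rho$ can be prescribed freely. To do this, use three states of one variable of $D$, or the configurations $(1,1),(2,1),(1,2)$ of two of them. Take

$$\rho=(2,1,1),\ (1,2,1),\ (3,3,1),\qquad \tau=(1,1,1),\ (1,2,4).$$

The first $\tau$ shows that $\alpha+\beta$ has a constant value $\sigma$ and that $\beta_1=\beta_2$. The second $\tau$, with the first two vectors $\rho$, gives $\sigma=2\beta_1$ and $2\sigma=3\beta_3$. Thus $(\alpha,\beta)$ is a multiple of $((3,3,2),(3,3,4))$. The last condition forces this multiple to be zero, because

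$$(12,15,12)\notin\mathrm{span}\big((1,1,1),(3,6,4)\big).$$

If $r_z\ge3$, the same argument applies with $(\alpha,\tau)$ and $(\beta,\rho)$ exchanged.

There remains $n(A)=3$ and $n(D)=r_z=2$. For each configuration of $P\setminus A$, replace the two vectors $\tau$ by $\varepsilon\eta$ and $\zeta/\varepsilon$, where $\eta,\zeta$ are generic. Rescale the determinants expressing (14) and let $\varepsilon\to0$. The limiting equations are

$$\det[1,\eta\rho,\beta\rho]=0,\qquad \det[1,\zeta\rho,\alpha\zeta]=0,$$

for both vectors $\rho$. Together they say that $\beta\in\mathrm{span}(\eta)$ and $\alpha\in\mathrm{span}(1/\zeta)$.

The limiting system thus puts two generic linear equations on each of the vectors $\alpha$ and $\beta$, independently for each configuration of $P\setminus A$. There are $4n(P\setminus A)=n(S)$ equations in all. If they are independent on $\Psi$, the solution space has dimension $u(\mathcal N)-n(S)$.

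If they are dependent, some generic equation on one of these vectors is implied by the other equations. That vector then vanishes on the solution space. By symmetry all the vectors vanish there, since exchanging the states of $H$ sends $(\alpha,\beta)$ to $(-\beta,-\alpha)$.

The limiting solution space therefore has dimension $\max\{u(\mathcal N)-n(S),0\}$. This is an upper bound for $\dim\Phi_L$, and by (6) it is also a lower bound. □
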